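# Semi-Discrete Wasserstein Barycenters over a Network with Nearly Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits $m$ nodes must exchange to compute the Wasserstein barycenter of their private measures on a fixed support of size $n$. Existing distributed barycenter algorithms need communication polynomial in $1/\epsilon$ to reach accuracy $\epsilon$, and general cutting-plane methods need about $n^2$ bits per node. We give a randomized algorithm in which every node exchanges $O(n\log^6(mn/\epsilon))$ bits with one designated node. It applies to arbitrary measures and bounded costs, with or without entropic regularization. On every network of polylogarithmic diameter its total communication is optimal up to logarithmic factors. The algorithm is induced by a sampled cutting-plane method that also minimizes sums of arbitrarily many sparse, nonsmooth convex functions under any convex coupling.

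## 1 Introduction

Each of $m$ nodes of a network holds a probability measure $\mu_i$, possibly continuous. The semi-discrete Wasserstein barycenter problem (WBP) asks for weights $p$ on $n$ fixed points that solve

$$\min_{p}\ \mathcal W(p)=\frac1m\sum_{i=1}^m\mathcal W_{\beta,\mu_i}(p),\tag{1}$$

where $\mathcal W_{\beta,\mu_i}(p)$ is the cost of transporting $\mu_i$ to $p$, with entropic regularization $\beta\ge0$. We call $p$ an *$\epsilon$-barycenter* if it is within $\epsilon$ of the minimum. Barycenters were introduced by Agueh and Carlier [2011], and early algorithms assumed that one machine stores all the data [Cuturi and Doucet, 2014]. When the data are distributed, communication becomes a central cost.

Distributed methods mostly work on the dual of (1). Staib et al. [2017] use stochastic subgradients and a master node. Dvurechensky et al. [2018] give an accelerated decentralized method, and Krawtschenko et al. [2020] quantize its messages. Zhang, Qian and Xie [2023], whose paper is our starting point, activate one node at a time and use stale information from the others. All of their bounds are polynomial in $1/\epsilon$, and the accelerated ones also deteriorate as $\beta\to0$.

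General methods achieve polylogarithmic dependence on $1/\epsilon$ at a superlinear cost in $n$. Cutting planes use $\tilde O(n^2)$ bits per party [Tsitsiklis and Luo, 1987]. Interior-point methods use $\tilde O(mn^{3/2}+n^2)$ bits for well-conditioned linear programs in dimension $n$ [Ghadiri et al., 2024]. They also give $\tilde O(n^{3/2})$ bits for two-party minimum-cost flow [Gholizadeh and Jiang, 2025; van den Brand et al., 2026], but the linear program for (1) is not a flow problem when $m,n\ge3$ [Lin et al., 2020].

The closest earlier idea is due to Blikstad et al. [2022]; see also Vempala et al. [2020]. They solve two-party bipartite matching and transshipment with $\tilde O(n)$ bits, because a single violated edge is a valid cutting plane with a short description. Two obstacles arise for WBP. First, a point of $\mu_i$ contributes only a penalty to the dual, so it gives no valid cut. Second, the dual has $mn$ variables, and a node cannot afford to hear all $\tilde O(mn)$ cuts.

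We overcome both obstacles and obtain the following results.

- An $\epsilon$-barycenter can be computed with $O(n\log^6(mn/\epsilon))$ bits between each node and a designated hub, uniformly in the measures and in $\beta\in[0,1]$ (Theorem 3). To our knowledge, no earlier bound for (1) is both nearly linear in $n$ and polylogarithmic in $1/\epsilon$.
- Every network requires $\Omega(mn\log(1/\epsilon))$ bits in total (Theorem 4). This determines the communication complexity of WBP, up to logarithmic factors, on all networks of polylogarithmic diameter.
- The inducing method allows any convex coupling between the nodes (Theorem 2). For sums of convex functions of $s$ variables each, it uses $\tilde O(ns)$ bits per node, however many summands there are (Corollary 1).

Several ingredients are borrowed: exponential weights on a continuous domain [Cover, 1991], unbiased estimates scaled to a local norm [Abernethy et al., 2008], variance reduction around a reference point [Johnson and Zhang, 2013; Carmon et al., 2019], and the doubling trick of online learning. The main new step is a dichotomy. Either the local variance is small enough for a gradient step, or a randomly sampled penalty acts as a valid cut in expectation.

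## 2 Notation and Preliminaries

We write $x^{[l]}$ for the $l$-th coordinate of a vector, $e_l$ for a standard basis vector, and $S_1(n)$ for the probability simplex. Vectors in $\mathbb R^{mn}$ are written $x=(x_1,\dots,x_m)$. The norm $\|\cdot\|$ is Euclidean, $v_+=\max(v,0)$, and $\tilde O$ hides polylogarithmic factors. Throughout, $\epsilon\in(0,1/2)$ and $\Lambda=\log(mn/\epsilon)$. Full proofs are in the appendix.

### 2.1 Wasserstein Barycenter over a Network

Fix support points $y_1,\dots,y_n$, with $n\ge2$. Let the measurable function $c_l(y)\in[0,1]$ be the cost of moving unit mass from $y$ to $y_l$. For $\beta\in[0,1]$ and $Y\sim\mu$, define

$$\mathcal W_{\beta,\mu}(p)=\min\Big\{\mathbb E\sum_l\pi_l(Y)\big(c_l(Y)+\beta\log\pi_l(Y)\big):\ \pi(Y)\in S_1(n),\ \mathbb E\pi(Y)=p\Big\}.$$

This agrees with the definition in Zhang et al. [2023] up to a constant independent of $p$. We abbreviate $\mathcal W_i=\mathcal W_{\beta,\mu_i}$. Each $\mathcal W_i$ is convex, and it is lower semicontinuous by weak compactness of the set of maps $\pi$ in $L^2(\mu_i)$. Its values lie in an interval of length $V=1+\log n$.

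Maximizing pointwise over $\pi(Y)$ and using the Gumbel-max identity gives the conjugate

$$\mathcal W_i^*(x)=\max_{p\in S_1(n)}\{\langle p,x\rangle-\mathcal W_i(p)\}=\mathbb E\max_l\big\{x^{[l]}-c_l(Y)+\beta\zeta_l\big\},\tag{2}$$

where the $\zeta_l$ are independent standard Gumbel variables shifted to have mean zero.

The nodes form a known connected graph. Neighbors exchange self-delimiting messages that name their sender. Messages arrive after arbitrary finite delays, and there are no clocks. Nodes have private random bits, and every node must output an $\epsilon$-barycenter. As usual in communication complexity, we count bits and do not charge for local computation.

One node also acts as the *hub*. Its conversation with node $i$, routed along a shortest path, is called *link $i$*.

### 2.2 A General Primal-Dual Formulation

A *dictionary* is a public finite set $\mathcal A$ of nonzero vectors in $\mathbb R^n$ of $\ell_1$-norm at most 2. A function is *$\mathcal A$-decomposable* if

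$$f(x)=\mathbb E_\xi\max_{j\in J}\varphi_{\xi,j}(x),$$

where $J$ is finite and the following conditions hold.

- Each $\varphi_{\xi,j}$ is affine, with integrable constant term and with slope of $\ell_1$-norm at most 1.
- For each $\xi$, any two slopes differ by an element of $\mathcal A\cup\{0\}$.

Our general problem is

$$F^*=\min_{x\in Q}F(x),\qquad F(x)=f_0(x)+\sum_{i=1}^mf_i(x_i).\tag{3}$$

Node $i$ holds an $\mathcal A$-decomposable function $f_i$. The hub holds a nonempty compact convex set $Q\subseteq[-1,1]^{mn}$ and an arbitrary continuous convex function $f_0$ on $Q$.

To put WBP in this form, set

$$\omega=\frac{\epsilon}{2V},\quad\kappa=\frac\omega n,\quad M=\frac{4mV}\kappa,\quad\gamma=\frac\epsilon M,\quad\epsilon'=\frac{\gamma\kappa^2}{32}.$$

Take $Q=[-1,1]^{mn}$ and

$$f_i(x_i)=\frac{\mathcal W_i^*(Mx_i)}M,\qquad f_0(x)=\max_{p\in S_1(n)}\Big\{-\Big\langle p,\sum_ix_i\Big\rangle-\frac\gamma2\|p\|^2\Big\}.\tag{4}$$

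Let $p(x)$ be the maximizer in $f_0(x)$. By (2), each $f_i$ is decomposable for the dictionary $\{e_l-e_{l'}:l\ne l'\}$.

**Theorem 1.** *In the instance (4), let $u\in Q$ satisfy $F(u)\le F^*+\epsilon'$. If $\bar p\in S_1(n)$ and $\|\bar p-p(u)\|_\infty\le\kappa/4$, then $(1-\omega)\bar p+\omega\mathbf 1/n$ is an $\epsilon$-barycenter.*

Since $\log(1/\epsilon')=O(\Lambda)$, it suffices to solve (3) with communication polylogarithmic in the inverse accuracy.

## 3 Algorithms and Convergence Analyses

We first present the inducing method for (3). We then discuss its implementation from samples and apply it to WBP.

### 3.1 Sampled Cutting Planes with Reference Minorants

The method, abbreviated SCR, uses the following properties of log-concave distributions.

**Lemma 1.** *There are absolute constants $c_0\in(0,1/2)$ and $C_0\ge1$ with the following property. Let $0<\eta\le\delta\le c_0$, and let $Z$ be a real log-concave random variable with*

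$$|\mathbb EZ|\le\eta,\qquad\tfrac14\le\operatorname{Var}Z\le1.\tag{5}$$

*Then $\log\mathbb Ee^{\pm\eta Z}\le C_0\eta^2$ and $\log\mathbb Ee^{-(Z-\delta)_+}\le-c_0$.*

By subtracting constants, assume $f_i(0)=0$ for $i\ge1$. For target accuracy $\epsilon$ in (3), put $\mathcal C=[-2,2]^n$ and

$$K=\Big\lceil\log_2\frac{3m}\epsilon\Big\rceil,\quad\delta=\frac{c_0}{640K},\quad\eta=\frac\delta{2C_0+2},\quad\tau=\frac{\delta\epsilon}{2m},$$

$$\Phi_0=n\log\frac{4m}\epsilon,\qquad B=\Big\lceil\frac{2\Phi_0}{\eta^2}\Big\rceil,\qquad T=mB.$$

**Reference minorants.** Node $i$ keeps a randomized rule that chooses an index $j_0$ given $\xi$. This defines

$$\ell_i(x)=\mathbb E\varphi_{\xi,j_0}(x),\qquad H_i=f_i-\ell_i\ge0.$$

The function $H_i$ is 2-Lipschitz in $\ell_\infty$. The hub holds a rounded affine function $\hat\ell_i$ with $\ell_i\le\hat\ell_i\le\ell_i+\tau$ on $\mathcal C$. Write

$$L(x)=f_0(x)+\sum_i\ell_i(x_i),\qquad\hat L(x)=f_0(x)+\sum_i\hat\ell_i(x_i).$$

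**Link states.** The two ends of link $i$ share a log-concave probability density $\rho_i$ on $\mathcal C$, a weight $\lambda_i$ and a counter $b_i$. Both compute these from the messages on that link alone. For $X\sim\rho_i$, let $\bar x_i=\mathbb EX$ and let $\sigma_i(a)$ be the standard deviation of $\langle a,X\rangle$. In particular, $\sigma_i(0)=0$. Define

$$z_{i,a}(x)=\frac{\langle a,x-\bar x_i\rangle}{\sigma_i(a)},\qquad a\in\mathcal A.$$

**Node reports.** Given $(\xi,j_0)$, let $r_j=\varphi_{\xi,j}-\varphi_{\xi,j_0}$, and let $a_j$ be its slope. Let $j_1$ be the first maximizer of $r_j(\bar x_i)+\delta\sigma_i(a_j)$. Node $i$ computes

$$R_i(x)=\mathbb E\,r_{j_1}(x),\qquad w_i(a)=\sigma_i(a)\Pr(a_{j_1}=a),$$

$$S_i=\sum_{a\in\mathcal A}w_i(a),\qquad P_i=R_i(\bar x_i)+\delta S_i.$$

Its *report* consists of two numbers $\hat S_i,\hat P_i$, obtained by rounding $S_i,P_i$ up to multiples of $\tau$. We write $S,\hat S,\hat P$ for the sums over $i$.

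**Lemma 2.** *For every $x\in\mathbb R^n$:*

*(a) $R_i(x)\le H_i(x)$, and $R_i(x)-R_i(\bar x_i)=\sum_aw_i(a)z_{i,a}(x)$.*

*(b) If $z_{i,a}(x)\le\delta$ for all $a\in\mathcal A$, then $H_i(x)\le P_i$.*

*(c) $\sum_aw_i(a)\,(z_{i,a}(x)-\delta)_+\le H_i(x)$.*

**The hub's test.** The hub keeps a point $u\in Q$ and a number $U\ge F(u)$. It minimizes $\hat L(x)+\hat P$ over

$$\{x\in Q:\ z_{i,a}(x_i)\le\delta\text{ for all }i,a\}.$$

If this set is nonempty and the minimum is below $U$, the hub replaces $(u,U)$ by a minimizer and the minimum.

**Lemma 3.** *The test preserves $F(u)\le U$. After the test, there are numbers $\theta,\alpha_{i,a}\ge0$ with $\theta+\sum_{i,a}\alpha_{i,a}=1$ such that*

$$\frac\theta W\big(\hat L(x)+\hat P-U\big)+\sum_{i,a}\alpha_{i,a}\big(z_{i,a}(x_i)-\delta\big)\ge0\quad\text{for all }x\in Q.\tag{6}$$

*Here $W>0$ may be prescribed arbitrarily.*

The hub can find these numbers without communication.

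---

**Algorithm 1: SCR**

**Initialization.** Node $i$ lets $j_0$ maximize $\varphi_{\xi,j}(0)$ and sends $\hat\ell_i$. The hub chooses $u\in\arg\min_Q\hat L$ and sets $U=\hat L(u)+2m$.

For phases $k=0,\dots,K-1$:

1. Set $G=3m2^{-k}$, $W=8G/c_0$ and $t=0$. On every link, make $\rho_i$ uniform, set $\lambda_i=1$ and $b_i=0$, and collect a report.
2. While $t<T$, the hub performs the following *step*.
   - If $\hat S>W$, it makes a **contraction step**: select link $i$ with probability $\hat S_i/\hat S$.
   - Otherwise it runs the test, finds $(\theta,\alpha)$ satisfying (6), and draws one of these alternatives.
     - With probability $\alpha_{i,a}$, make a **correction step**: select link $i$ and vector $a$.
     - With probability $\theta$, make a **gradient step**: increase $t$ by one, and select link $i$ with probability $\hat S_i/W$. With the remaining probability select no link.
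   - If link $i$ was selected, it activates that link by Algorithm 2 with probability $1/\lambda_i$.
3. Each node replaces $\ell_i$ by $\ell_i+\frac1T\sum_{t=1}^TR_{i,t}$ and sends the new $\hat\ell_i$. Here $R_{i,t}$ is its function $R_i$ at the start of the $t$-th gradient step.

**Output:** $(u,U)$.

---

**Algorithm 2: Activation of link $i$**

1. The hub sends the type of the step and the counter $t$. In a correction step it also sends $a$. Otherwise the node draws and returns $a$ with probability $w_i(a)/\hat S_i$, and returns "none" with the remaining probability.
2. Both ends multiply $\rho_i$ by $e^{-h}$ and renormalize, where
$$h=\begin{cases}(z_{i,a}-\delta)_+&\text{in a contraction step},\\-\eta z_{i,a}&\text{in a correction step},\\ \eta z_{i,a}&\text{in a gradient step}.\end{cases}$$
If the node returned "none", take $h=0$.
3. Increase $b_i$ by one. If $b_i=B$, make $\rho_i$ uniform, set $b_i=0$ and double $\lambda_i$. If now $\lambda_i>160mK$, stop SCR and output $(u,U)$.
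4. The node sends a new report.

---

Every $h$ is convex, so $\rho_i$ stays log-concave. Within a phase, $R_i$ changes only when link $i$ is activated, so the counters that node $i$ receives determine all the $R_{i,t}$. The new minorant again comes from a randomized rule: draw $j_0$ by the old rule, draw $t$ uniformly, and use the corresponding $j_1$.

**Theorem 2.** *SCR terminates almost surely, and its output always satisfies $F(u)\le U$. With probability at least $4/5$, it satisfies $U\le F^*+\epsilon$. In every execution, each link is activated $O(n\Lambda^5)$ times and carries*

$$O\big(n\Lambda^5(\Lambda+\log|\mathcal A|)\big)\ \text{bits}.$$

*Sketch of Proof.* Fix a minimizer $x^*$. We maintain $U-L(x^*)\le G$ at the start of each phase. The minorant therefore has to be accurate only at the single, unknown point $x^*$.

- **Step 1.** The potential is a weighted sum of the relative entropies of small cubes around the $x_i^*$ with respect to the $\rho_i$.
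- **Step 2.** If $\hat S>W$, Lemma 2(c) shows that the sampled penalty is small near $x^*$ in expectation. By Lemma 1 it still removes a constant fraction of the mass of $\rho_i$.
- **Step 3.** If $\hat S\le W$, inequality (6) bounds the drift of the potential in terms of the error of $L+\sum_iR_i$ at $x^*$.
- **Step 4.** Summing the drifts shows that, with high probability, the new minorant satisfies the invariant with $G/2$.
- **Step 5.** Doubling $\lambda_i$ makes a frequently selected link speak less often, which gives the bound for every link. ∎

**Remark 1.** A report remains exactly valid however long its node is idle, because it depends only on that node's data and link state. The hub's test reconciles reports of different ages. Also, $k$ independent runs, keeping the smallest $U$, reduce the failure probability to $5^{-k}$.

**Corollary 1.** *Suppose each $f_i$ in (3) is instead a finite sum of convex functions on $[-1,1]^n$, each depending on at most $s$ coordinates. Suppose their $\ell_\infty$-Lipschitz constants sum to at most 1 at each node. Then the hub can find an $\epsilon$-minimizer, with probability at least $4/5$, using $O(ns\Lambda^6)$ bits per link.*

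Taking $Q=\{x\in[-1,1]^{mn}:x_1=\dots=x_m\}$ gives distributed finite-sum minimization. For comparison, the bound of Gholizadeh and Jiang [2025] for two-party box-constrained linear programs with $s$-sparse rows, whose duals are such sums, scales as $n^{3/2}s$.

### 3.2 Implementation of SCR from Samples

Sample access to $\xi$ is enough. The function

$$x\mapsto\max_j\varphi_{\xi,j}(x)-\max_j\varphi_{\xi,j}(0)$$

is 1-Lipschitz and bounded by 1 on $[-1,1]^n$. Apply Hoeffding's inequality on a grid of mesh $\epsilon/(16m)$. With $O(m^2n\epsilon^{-2}\log(m/\epsilon))$ samples per node, all empirical averages are uniformly within $\epsilon/(4m)$ of the $f_i$, with probability $0.99$. These averages are $\mathcal A$-decomposable. Running SCR on them with accuracy $\epsilon/2$ gives an $\epsilon$-minimizer of $F$ with probability at least $0.79$. The communication bound is unchanged, since no sample is sent.

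Exact moments of $\rho_i$ are also unnecessary. The proof uses only that both ends agree on $\bar x_i\in\mathcal C$ and $\sigma_i$, and that each $z_{i,a}(X)$ satisfies (5). Monte Carlo estimates computed from a common seed may be used whenever they meet this condition.

### 3.3 The Wasserstein Barycenter Algorithm

Applying SCR to (4) gives the following algorithm.

---

**Algorithm 3: Sampled-Cut Wasserstein Barycenter (SCWB)**

1. Run SCR on the instance (4) with accuracy $\epsilon'$, obtaining $u$.
2. The hub rounds each entry of $p(u)$ up or down to a multiple of $1/\lceil4/\kappa\rceil$, keeping the sum equal to one. It sends the result $\bar p$ to all nodes.
3. Every node outputs $(1-\omega)\bar p+\omega\mathbf 1/n$.

---

**Theorem 3.** *For all measures $\mu_1,\dots,\mu_m$, all costs in $[0,1]$ and all $\beta\in[0,1]$, the nodes running SCWB output a common vector that is an $\epsilon$-barycenter with probability at least $4/5$. Every link carries*

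$$O\big(n\log^6(mn/\epsilon)\big)\ \text{bits}.$$

*On a graph of diameter $D$, the total over all edges is $O(mnD\log^6(mn/\epsilon))$ bits.*

## 4 Lower Bound

Distributing the answer already costs almost as much as SCWB spends on computing it.

**Theorem 4.** *Let $m\ge3$, $n\ge2$, $\beta=0$ and $\epsilon\le10^{-4}$. On any connected graph, suppose a protocol makes each node output an $\epsilon$-barycenter with probability at least $2/3$ on every input. Then on some input it sends $\Omega(mn\log(1/\epsilon))$ bits in expectation.*

Thus WBP has communication complexity $\tilde\Theta(mn)$ on every graph of polylogarithmic diameter. This includes stars, complete graphs, expanders and balanced trees.

## 5 Conclusion

The semi-discrete barycenter problem can be solved to high accuracy with a nearly linear number of bits per node, and this is optimal on networks of small diameter. No smoothness or regularization of the transport cost is needed.

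The result concerns bits, and we make no claim about running time. SCWB needs no clock or delay bound, but it uses a hub and performs its $\tilde O(mn)$ activations one after another. We leave open whether the same number of bits can be achieved in far fewer rounds. We also leave open whether the factor $D$ is necessary on graphs such as long cycles.

## Appendix

### Proof of Theorem 1

For $p,q_1,\dots,q_m\in S_1(n)$ and $x\in Q$, define

$$\mathcal L(p,q;x)=\sum_i\Big[\langle x_i,q_i-p\rangle-\frac{\mathcal W_i(q_i)}M\Big]-\frac\gamma2\|p\|^2.$$

Then $\max_{p,q}\mathcal L=F(x)$ and $\min_{x\in Q}\mathcal L=-\Theta(p,q)$, where

$$\Theta(p,q)=\sum_i\Big[\frac{\mathcal W_i(q_i)}M+\|q_i-p\|_1\Big]+\frac\gamma2\|p\|^2.$$

The function $\mathcal L$ is affine in $x$, and concave and upper semicontinuous in $(p,q)$. Both domains are compact and convex. The minimax theorem therefore gives $F^*=-\Theta(p^*,q^*)$ for a minimizer $(p^*,q^*)$ of $\Theta$.

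By strong concavity in $p$,

$$F(u)\ge\mathcal L(p(u),q^*;u)\ge\mathcal L(p^*,q^*;u)+\frac\gamma2\|p(u)-p^*\|^2\ge F^*+\frac\gamma2\|p(u)-p^*\|^2.$$

Hence $\|p(u)-p^*\|\le\kappa/4$.

Let $p^\circ$ solve (1). Comparing $\Theta(p^*,q^*)$ with its value at $p=q_1=\dots=q_m=p^\circ$ gives

$$\sum_i\mathcal W_i(q_i^*)+M\sum_i\|q_i^*-p^*\|_1\le\sum_i\mathcal W_i(p^\circ)+\frac\epsilon2.\tag{7}$$

In particular $\|q_i^*-p^*\|_1\le2mV/M=\kappa/2$, so $\|\bar p-q_i^*\|_\infty\le\kappa=\omega/n$. It follows that

$$v_i=\frac{\mathbf 1}n+\frac{1-\omega}\omega(\bar p-q_i^*)\in S_1(n).$$

The output $\hat p=(1-\omega)\bar p+\omega\mathbf 1/n$ equals $(1-\omega)q_i^*+\omega v_i$ for every $i$. By convexity, $\mathcal W_i(\hat p)\le\mathcal W_i(q_i^*)+\omega V$. Averaging over $i$ and using (7) gives $\mathcal W(\hat p)\le\mathcal W(p^\circ)+\epsilon$. ∎

### Proof of Lemma 1

Put $Y=Z-\mathbb EZ$. A log-concave variable with $\mathbb EY^2\le1$ satisfies $\Pr(|Y|>v)\le e^{1-v}$ for all $v\ge0$ [Lovász and Vempala, 2007, Section 5]. Hence $\mathbb E[Y^2e^{|Y|/2}]\le C$ and $\mathbb EY^4\le C$ for an absolute constant $C$.

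From $e^v\le1+v+v^2e^{|v|}$ we get $\mathbb Ee^{\pm\eta Y}\le1+C\eta^2$. Since $|\mathbb EZ|\le\eta$, the first claim holds with $C_0=C+1$.

Hölder's inequality gives $\frac14\le\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$. Thus $\mathbb EY_+=\frac12\mathbb E|Y|\ge c$ for an absolute $c\in(0,1)$. By Cauchy–Schwarz, $\mathbb EY_+\le c/2+\Pr(Y>c/2)^{1/2}$, so $\Pr(Y>c/2)\ge c^2/4$.

If $c_0\le c/8$, then $Z-\delta\ge c/4$ on the event $Y>c/2$. Therefore

$$\mathbb Ee^{-(Z-\delta)_+}\le1-\frac{c^2}4\big(1-e^{-c/4}\big).$$

Take $c_0=\min\{c/8,\ \frac{c^2}4(1-e^{-c/4})\}$. ∎

### Proof of Lemma 2

We have $H_i(x)=\mathbb E\max_jr_j(x)$ and

$$r_j(x)=r_j(\bar x_i)+\sigma_i(a_j)z_{i,a_j}(x),$$

where the last term is read as zero if $a_j=0$. This gives (a).

Under the hypothesis of (b), every $j$ satisfies

$$r_j(x)\le r_j(\bar x_i)+\delta\sigma_i(a_j)\le r_{j_1}(\bar x_i)+\delta\sigma_i(a_{j_1}).$$

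Taking the maximum over $j$ and then expectations gives (b).

For (c), the index $j_0$ has value zero in the maximization that defines $j_1$. Hence $r_{j_1}(\bar x_i)\ge-\delta\sigma_i(a_{j_1})$, and so

$$r_{j_1}(x)\ge\sigma_i(a_{j_1})\big(z_{i,a_{j_1}}(x)-\delta\big).$$

Since $r_{j_0}=0$, we have $\max_jr_j(x)\ge r_{j_1}(x)_+$. Taking expectations gives (c). ∎

### Proof of Lemma 3

By Lemma 2(b), every point of the tested set satisfies $F(x)\le\hat L(x)+\hat P$. This proves the first claim.

After the test, no $x\in Q$ makes all of the convex functions $(\hat L(x)+\hat P-U)/W$ and $z_{i,a}(x_i)-\delta$ strictly negative. The theorem of Fan, Glicksberg and Hoffman [1957] states that if finitely many real convex functions on a convex set are never all negative, then some convex combination of them is nonnegative on that set. This is (6). ∎

### Proof of Theorem 2

Fix a minimizer $x^*$ of (3). Initially $H_i(0)=0$, so $H_i\le2$ on $[-1,1]^n$. Thus $F(u)\le U$ at the start, and Lemma 3 preserves this inequality. The choice of $u$ also gives $U-L(x^*)\le m\tau+2m\le3m$.

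Condition on the history before a phase, and assume that at its start

$$U-L(x^*)\le G.\tag{8}$$

Note that $G>\epsilon$ in every phase. Since $U\ge F^*$, (8) implies

$$\sum_iH_i(x_i^*)=F^*-L(x^*)\le G.\tag{9}$$

The functions $L$ and $H_i$ are fixed during the phase. We analyze the phase without the stopping rule in Algorithm 2, and bound the probability of that rule being triggered in Step 4.

**Step 1: the potential.** Let $r=\epsilon/(2m)$, and let $\nu_i$ be uniform on $x_i^*+[-r,r]^n\subset\mathcal C$. Define

$$\Phi_i=\mathrm{KL}(\nu_i\,\|\,\rho_i)\ge0,\qquad\Psi=\sum_i\lambda_i\Big(\Phi_i+\frac{2\Phi_0b_i}B\Big)\ge0.$$

When $\rho_i$ is uniform, $\Phi_i=n\log(2/r)=\Phi_0$. So the phase starts with $\Psi=m\Phi_0$.

A reset does not increase $\Psi$. The $i$-th term is at least $2\lambda_i\Phi_0$ when $b_i=B$, and it equals $2\lambda_i\Phi_0$ after the reset, where $\lambda_i$ is the old weight.

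Updating $\rho_i$ with $h$ changes $\Phi_i$ by $\mathbb E_{\nu_i}h+\log\mathbb E_{\rho_i}e^{-h}$. The activation probability $1/\lambda_i$ cancels the weight $\lambda_i$, and $2\Phi_0/B\le\eta^2$. We may regard $h$ as drawn before the activation coin is tossed. Given the selected link $i$ and the function $h$, the expected change in $\Psi$ is then at most

$$\mathbb E_{\nu_i}h+\log\mathbb E_{\rho_i}e^{-h}+\eta^2.\tag{10}$$

Affine images of log-concave distributions are log-concave, so Lemma 1 applies to $z_{i,a}(X)$ for $X\sim\rho_i$. In Steps 2 and 3, expectations of $\Delta\Psi$ are conditional on the history before the step.

**Step 2: the case $\hat S>W$.** The pair $(i,a)$ is drawn with probability $w_i(a)/\hat S$. By Lemma 2(c), the Lipschitz bound on $H_i$ and (9),

$$\sum_{i,a}w_i(a)\,\mathbb E_{\nu_i}(z_{i,a}-\delta)_+\le\sum_i\mathbb E_{\nu_i}H_i\le G+2mr\le2G.$$

Also $S\ge\hat S-m\tau\ge\hat S/2$. Lemma 1 and (10) now give

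$$\mathbb E\Delta\Psi\le\frac{2G-c_0S}{\hat S}+\eta^2\le-\frac{c_0}4+\eta^2\le-\frac{\eta\delta}2.\tag{11}$$

**Step 3: the case $\hat S\le W$.** With $U$ taken after the test, put

$$g=U-L(x^*)-\sum_iR_i(x_i^*).$$

Lemma 2(a) gives $g\ge U-F^*\ge0$.

The step draws $h=-\eta z_{i,a}$ with probability $\alpha_{i,a}$, and $h=\eta z_{i,a}$ with probability $\theta w_i(a)/W$. These functions are affine, so $\mathbb E_{\nu_i}h=h(x_i^*)$. By (10), Lemma 1 and Lemma 2(a),

$$\mathbb E\Delta\Psi\le\eta A+(C_0+1)\eta^2=\eta\Big(A+\frac\delta2\Big),$$

where

$$A=-\sum_{i,a}\alpha_{i,a}z_{i,a}(x_i^*)+\frac\theta W\sum_i\big(R_i(x_i^*)-R_i(\bar x_i)\big).$$

Inequality (6) at $x^*$ gives

$$-\sum_{i,a}\alpha_{i,a}z_{i,a}(x_i^*)\le-\delta(1-\theta)+\frac\theta W\big(\hat L(x^*)+\hat P-U\big).$$

Since $S\le W$ and $2m\tau=\delta\epsilon\le\delta W$,

$$\hat L(x^*)+\hat P\le L(x^*)+\sum_iR_i(\bar x_i)+2\delta W.$$

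Together these give $A\le-\delta+3\delta\theta-\theta g/W$, and hence

$$\mathbb E\Delta\Psi\le\eta\Big(-\frac\delta2+3\delta\theta-\frac{\theta g}W\Big).\tag{12}$$

By (11), this also holds in a contraction step if we put $\theta=0$. In every step, $\theta$ is then the conditional probability of a gradient step.

**Step 4: one phase.** Let $N$ be the number of steps in the phase, and let $g_t$ be the value of $g$ in the $t$-th gradient step. Each step has finitely many outcomes, so $\Psi$ is integrable after any fixed number of steps.

Sum (12) over the first $\min(N,N_0)$ steps. Use $\Psi\ge0$ and the fact that there are at most $T$ gradient steps, and let $N_0\to\infty$. Monotone convergence gives

$$\frac\delta2\,\mathbb EN+\frac1W\,\mathbb E\sum_tg_t\le\frac{m\Phi_0}\eta+3\delta T\le4\delta T,\tag{13}$$

where we used $m\Phi_0/\eta\le\eta T/2$. In particular $\mathbb EN\le8T$, so the phase ends almost surely.

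Let $U'$ and $L'$ denote $U$ and $L$ after the phase. Since $U$ never increases, the update of the minorants gives

$$U'-L'(x^*)\le\frac1T\sum_{t=1}^Tg_t.$$

The right side is nonnegative, and by (13) its mean is at most $4\delta W=G/(20K)$. By Markov's inequality it exceeds $G/2$ with probability at most $1/(10K)$.

For the stopping rule, let $N'$ be the sum, over all activations in the phase, of the weight of the activated link before any doubling. Each step adds at most one to $N'$ in conditional expectation, so $\mathbb EN'\le8mB$. If some $\lambda_i$ exceeds $160mK$, each of the preceding $B$ activations of that link had weight above $80mK$. This forces $N'>80mKB$, which has probability at most $1/(10K)$.

Thus, with probability at least $1-1/(5K)$, the phase finishes and (8) holds with $G/2$. A union bound over the $K$ phases shows that, with probability at least $4/5$, the output satisfies

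$$U-F^*\le U-L(x^*)\le3m2^{-K}\le\epsilon.$$

**Step 5: communication and termination.** This step does not assume (8). Because of the stopping rule, a link is activated at most $B(1+\log_2(160mK))$ times per phase. Since $B=O(nK^3)$ and $K=O(\Lambda)$, it is activated $O(n\Lambda^5)$ times in total.

We next bound the numbers that are sent. On $\mathcal C$ we have $|\langle a,x\rangle|\le4$, so (5) gives $\sigma_i(a)\le8$ and $S_i\in[0,8]$. Every index chosen by a rule is within $8\delta$ of maximizing $\varphi_{\xi,j}$ at some point of $\mathcal C$. The difference of two pieces varies by at most 8 over $\mathcal C$. Hence $0\le H_i\le16$ on $\mathcal C$ in every phase, which gives $P_i\in[0,24]$ and $\ell_i(0)\in[-16,0]$.

A report and a counter therefore take $O(\Lambda)$ bits, and an activation takes $O(\Lambda+\log|\mathcal A|)$ bits. To form $\hat\ell_i$, round every coefficient of $\ell_i$ to precision $\tau/(4n+2)$ and add $\tau/2$ to the constant term. This takes $O(n\Lambda)$ bits and happens at most $K+1$ times. The stated bound follows.

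Finally, every step either increases $t$ or selects a link, and a selected link is activated with probability at least $1/(160mK)$. The numbers of increases and of activations are bounded, so SCR terminates almost surely. ∎

### Proof of Corollary 1

Choose each summand with probability equal to its Lipschitz constant and rescale it, choosing the zero function with the remaining probability. Up to a constant, this writes $f_i=\mathbb E\varphi_\xi$, where each $\varphi_\xi$ is convex, is 1-Lipschitz, and depends on at most $s$ coordinates.

For such a function $\varphi$, let $\varphi^*(v)=\max_{x\in[-1,1]^n}\{\langle v,x\rangle-\varphi(x)\}$. This is 1-Lipschitz in $\ell_1$. On the cube,

$$\varphi(x)=\max_v\{\langle v,x\rangle-\varphi^*(v)\},$$

where $v$ ranges over vectors with $\|v\|_1\le1$ supported on the coordinates of $\varphi$. Restrict the entries of $v$ to multiples of $\epsilon/(4ms)$. Rounding a maximizer toward zero shows that this lowers the maximum by at most $\epsilon/(2m)$.

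The resulting objective lies between $F-\epsilon/2$ and $F$. Its node functions are decomposable for the dictionary of nonzero $s$-sparse grid vectors of $\ell_1$-norm at most 2, and this dictionary has $\log|\mathcal A|=O(s\Lambda)$. Apply Theorem 2 with accuracy $\epsilon/2$. ∎

### Proof of Theorem 3

Correctness follows from Theorems 1 and 2. The dictionary has fewer than $n^2$ elements and $\log(mn/\epsilon')=O(\Lambda)$, so SCR uses $O(n\Lambda^6)$ bits per link. Sending $\bar p$ adds $O(n\Lambda)$ bits.

Each of the $O(n\Lambda^5)$ messages on a link needs $O(\log m)$ address bits and crosses at most $D$ edges. Summing over the links gives the total. ∎

### Proof of Theorem 4

Let $c_l(y)$ equal 0 if $y=y_l$ and 1 otherwise. For a measure with weights $q$ on the support points, the transport cost to $p$ is $\frac12\|p-q\|_1$.

Give $\lfloor m/3\rfloor$ nodes the uniform weights and all other nodes the weights $q$. The triangle inequality gives

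$$\mathcal W(p)-\mathcal W(q)\ge\tfrac16\|p-q\|_1.$$

Every $\epsilon$-barycenter is therefore within $6\epsilon$ of $q$ in $\ell_1$.

Let $\mathcal Q\subset S_1(n)$ be a maximal set with pairwise $\ell_1$-distances greater than $12\epsilon$. The balls of radius $12\epsilon$ around its points cover the simplex. Project onto the first $n-1$ coordinates. The simplex then has volume $1/(n-1)!$, and each ball has volume at most $(24\epsilon)^{n-1}/(n-1)!$. Hence $|\mathcal Q|\ge(24\epsilon)^{-(n-1)}$.

Draw $q$ uniformly from $\mathcal Q$, and consider a node that was given the uniform weights. A correct output identifies $q$. Once the random bits are fixed, the node's output is a function of the string it receives. Put $b=\log_2|\mathcal Q|-3$. There are at most $2^{b+1}=|\mathcal Q|/4$ strings of length at most $b$, so the probability that the node is correct and receives at most $b$ bits is at most $1/4$.

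The node thus receives more than $b=\Omega(n\log(1/\epsilon))$ bits with probability at least $5/12$. Summing over the $\lfloor m/3\rfloor$ such nodes proves the bound on average over $q$, and hence for some $q$. ∎
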